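# PRA: A Proxy Reweighting Algorithm with Order-Optimal Worst-Case Regret for Byzantine-Resilient Lipschitz Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract—** We study global minimization of non-convex objectives by $N$ agents, of which up to $F<N/3$ are Byzantine, over a synchronous network that supports Byzantine broadcast. The honest agents must agree on a near-minimizer of a weighted average of their own objectives in which no weight exceeds $1/(N-F-K)$. The parameter $K$ limits how many honest agents may be discounted. For Lipschitz objectives on $[-1,1]^d$ whose differences are $\zeta$-Lipschitz, we prove that the best worst-case regret of a deterministic algorithm is

$$\Theta\Big(\zeta\,\frac FN\Big(1+\frac KF\Big)^{-1/d}\Big),$$

with absolute constants. It is attained by a Proxy Reweighting Algorithm (PRA) based on linear programming. For $d=1$ and $K$ proportional to $N$, the regret has order $(F/N)^2$, although no common proxy of the global objective can be guaranteed a uniform error below order $(F/N)^{5/3}$. For univariate polynomials of degree at most $m$, we prove that exact minimization is possible if and only if $K\ge mF$. For univariate objectives that are analytic and bounded in a Bernstein ellipse of parameter $\rho$, the best regret with unrestricted weights is $\rho^{-(1+o(1))N/F}$ as $N/F\to\infty$.

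## I. Introduction

In distributed optimization, agents with private objectives seek a point that minimizes their average. He, He, Chen and Guan [1] showed how to approximate the global optimum for non-convex Lipschitz objectives on an interval. In their algorithm, CPCA, each agent replaces its objective by a Chebyshev proxy, the network averages the coefficients, and each agent minimizes the resulting polynomial. Non-convex optimization is thereby reduced to consensus. This reduction relies on every agent being honest, since one false coefficient vector can move the minimizer anywhere.

Work on optimization with Byzantine agents follows three main lines. The first changes the target. Su and Vaidya [2] proved that the honest average cannot in general be minimized exactly. For convex univariate objectives and $N>3F$, they minimized exactly a convex combination that gives substantial weight to all but $F$ honest agents. A weaker relaxation, which compares the sums over two different sets of agents, appears in [3]. The second line bounds the distance to the minimizer, using redundancy among the objectives [4] or convexity [5]. The third treats smooth non-convex objectives and seeks approximate stationary points [6].

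However, these results do not say how well a *global* minimizer can be found without convexity or redundancy. Two approaches are readily available. Screening the local proxies and minimizing their sum gives regret of order $F/N$. Byzantine vector consensus [7], [8] can be applied to the coefficients, but it supports only about $N/F$ of them. For univariate Lipschitz objectives, the resulting approximation error is again at least of order $F/N$.

We show that the gains of these two approaches can be multiplied, and that their product is optimal. The main contributions are as follows. All of them concern deterministic algorithms and guarantees that hold in every execution.

1) We determine the optimal regret for Lipschitz objectives on a cube, up to absolute constants, for all $N>3F$, all $K$ and all dimensions (Theorems 3 and 5). The key is a stability theorem: a small reweighting of the objectives produces one point that stays nearly optimal after *any* $F$ of them are deleted (Theorem 2).

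2) We prove that, for univariate Lipschitz objectives and $K$ proportional to $N$, this accuracy cannot be obtained from a uniformly accurate global proxy (Theorem 6).

3) We find the exact resilience threshold for univariate polynomials of degree at most $m$. With unrestricted weights it is $N\ge\max(3,m+1)F+1$. Agreeing on one minimizer thus needs as many agents as agreeing on all $m$ non-constant coefficients (Theorem 9). The same construction shows that Chebyshev proxies achieve the optimal exponential rate for univariate analytic objectives with unrestricted weights (Theorem 10).

To our knowledge, these are the first matching bounds for this problem without convexity. Some ideas are borrowed. Our Lipschitz lower bound uses a Condorcet cycle, and our problem is a quantitative relative of the existence of supermajority equilibria [9], [10]. The use of a Markov chain built from dual solutions resembles the existence proof for correlated equilibria in [11]. The upper bounds in item 3 use the standard intersection argument of vector consensus [7], [8], and the new part there is the lower bound.

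Section II formulates the problem. Section III presents PRA, and Section IV analyzes it. Section V proves the lower bounds and treats polynomial and analytic objectives. Section VI concludes.

*Notations.* The set of agents is $\mathcal V=\{1,\dots,N\}$. Distances and Lipschitz constants in $\mathbb R^d$ refer to the $l_\infty$-norm. For a function $g$, $\|g\|$ is its supremum norm, and its oscillation on a set is its maximum minus its minimum there. For a probability measure $\mu$, we write $\mu(g)=\int g\,d\mu$. For a weight vector $\lambda$, we write $f_\lambda=\sum_i\lambda_if_i$.

## II. Preliminaries and Problem Formulation

### A. Byzantine Broadcast

An unknown set $H\subseteq\mathcal V$ of at least $N-F$ agents is honest, where $F\ge1$ is known. The other agents may behave arbitrarily.

**Assumption 1.** *We have $N\ge3F+1$. The network is synchronous and undirected, the agents have identifiers and know the graph, and its vertex connectivity is at least $2F+1$.*

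Under Assumption 1, there is a deterministic Byzantine broadcast protocol [12], [13]. If every agent broadcasts one message, then all honest agents obtain the same list of $N$ messages, in which the messages of honest agents are correct. On a complete graph this takes $F+1$ rounds.

### B. Chebyshev Polynomial Approximation

Let $T_m(\cos\theta)=\cos m\theta$. For $\rho>1$, let $E_\rho$ be the open region bounded by the ellipse with foci $\pm1$ whose semiaxes sum to $\rho$. Let $\mathcal A_\rho$ consist of the functions that are real on $[-1,1]$, analytic in $E_\rho$, and bounded by $1$ there. We use three classical facts; see [14].

- For $f\in\mathcal A_\rho$, the degree-$m$ Chebyshev interpolant has uniform error at most $4\rho^{-m}/(\rho-1)$ on $[-1,1]$.
- A polynomial $p$ of degree at most $m$ satisfies $|p|\le\rho^m\|p\|$ in $E_\rho$ (Bernstein's inequality).
- It also satisfies $\|p'\|\le m^2\|p\|$ (Markov's inequality).

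Here the norms are taken on $[-1,1]$.

### C. Problem Formulation

Each honest agent $i$ holds a continuous function $f_i$ on $X=[-1,1]^d$. Fix an integer $K$ with $0\le K\le N-F-1$. The admissible weights are

$$\Lambda_K(H)=\Big\{\lambda\in\mathbb R^H:\ \sum_{i\in H}\lambda_i=1,\ \ 0\le\lambda_i\le\frac1{N-F-K}\Big\}.$$

All honest agents must output the same point $\hat x\in X$. Its *regret* is

$$r(\hat x,H)=\min_{\lambda\in\Lambda_K(H)}\Big(f_\lambda(\hat x)-\min_{x\in X}f_\lambda(x)\Big).\tag{1}$$

For $K=0$ and $|H|=N-F$, this is the optimality gap for the honest average. For $K=N-F-1$, every convex combination is allowed, and we call the weights *unrestricted*. In general, admissible weights are within total variation distance $(K+F)/N$ of the uniform weights on $H$. This formulation is a variant of that in [2], which bounds many of the weights from below.

For a class of objectives, let $R^*$ be the infimum, over deterministic algorithms, of the worst regret over all inputs and executions. Communication and computation are not restricted in this definition. Our main class is the following.

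**Assumption 2.** *For all honest $i$ and $j$, $f_i$ is $L$-Lipschitz and $f_i-f_j$ is $\zeta$-Lipschitz. The constants are known, and $0<\zeta\le2L$.*

Taking $\zeta=2L$ allows arbitrary $L$-Lipschitz objectives. Throughout, we put

$$\kappa=1+\frac KF,\qquad \epsilon_0=\zeta\,\frac FN\,\kappa^{-1/d}.\tag{2}$$

## III. Algorithm Development

PRA has three stages. The agents construct local proxies, broadcast and screen them, and then select a point together with weights that certify it.

### A. Initialization: Construction of Approximations

Divide $X$ into $\lceil L/\epsilon_0\rceil^d$ equal cubes, and let $Y$ be the set of their centers. Every point of $X$ is within $\epsilon_0/L$ of $Y$. The proxy $p_i:Y\to\mathbb R$ of agent $i$ is $f_i(y)-f_i(0)$, rounded to the nearest multiple of $\epsilon_0$.

We also need a coarser partition. Set

$$M=1+\Big\lfloor\frac{\min(K,N/3)}F\Big\rfloor.$$

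Since $F<N/3$ and $\kappa\le N/F$, we have

$$(M-1)F\le K,\qquad N-MF>N/3,\qquad M\ge\kappa/3.\tag{3}$$

Partition $X$ into $\lfloor M^{1/d}\rfloor^d\le M$ equal cubes. Their intersections with $Y$ are called *cells*. Each cell has diameter at most $4M^{-1/d}\le12\kappa^{-1/d}$.

For $g:Y\to\mathbb R$, let $|g|_c$ be the largest oscillation of $g$ on a cell. This is a seminorm. For honest $i$ and $j$,

$$|p_i-p_j|_c\le12\zeta\kappa^{-1/d}+2\epsilon_0\le\eta:=13\zeta\kappa^{-1/d}.\tag{4}$$

### B. Communication: Broadcast and Screening

Every agent broadcasts its proxy. Malformed reports are read as zero. Let $g$ be the first report that is within $\eta$ of at least $N-F$ reports in the seminorm $|\cdot|_c$. Such a report exists by (4). Every report farther than $2\eta$ from $g$ is replaced by $g$.

As $N-F>F$, the report $g$ is within $\eta$ of some honest report, and hence within $2\eta$ of all of them. Therefore no honest report is changed, and after screening

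$$|p_i-g|_c\le2\eta,\qquad\forall i\in\mathcal V.\tag{5}$$

### C. Finding Minima: Reweighting Against Deletions

Define

$$W=\Big\{w\in[0,1]^N:\ \sum_iw_i\ge N-(M-1)F\Big\}.$$

For each $x\in Y$, the agents compute

$$\tau(x)=\min_{w\in W}\ \max_{y\in Y}\ \max_{S\subseteq\mathcal V,\ |S|\le F}\ \sum_{i\notin S}w_i\big(p_i(x)-p_i(y)\big).\tag{6}$$

A single vector $w$ must serve for every possible faulty set $S$. The identity

$$\max_{|S|\le F}\sum_{i\in S}b_i=\min_{\theta\ge0}\Big(F\theta+\sum_i\max(b_i-\theta,0)\Big)$$

shows that $\tau(x)$ is the value of the linear program

$$\begin{aligned}\min\quad&t\\ \text{s.t.}\quad&\sum_iw_i\big(p_i(x)-p_i(y)\big)+F\theta_y+\sum_iv_{iy}\le t,&&\forall y,\\ &v_{iy}\ge w_i\big(p_i(y)-p_i(x)\big)-\theta_y,&&\forall i,y,\\ &w\in W,\quad v\ge0,\quad\theta\ge0.\end{aligned}\tag{7}$$

### D. PRA

**Algorithm 1** PRA

**Input:** $f_i$, $L$, $\zeta$, $N$, $F$ and $K$.
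**Output:** $\hat x$ and $\hat w$.

1. Construct $p_i$ and send it by Byzantine broadcast.
2. Screen the $N$ reports as in Section III-B.
3. Solve (7) for every $x\in Y$.
4. Return a minimizer $\hat x$ of $\tau$ and optimal weights $\hat w$ for it, breaking ties by a fixed rule.

All honest agents process the same list, so their outputs coincide.

## IV. Analysis of PRA

### A. Stability of Reweighted Minimizers

The following theorem places no condition on how the functions differ from one cell to another.

**Theorem 2.** *Let a nonempty finite set $Z$ be partitioned into at most $M$ cells. Suppose that each of $p_1,\dots,p_N:Z\to\mathbb R$ has oscillation at most $\omega$ on every cell. Then there are $x\in Z$ and $w\in W$ such that*

$$\sum_{i\notin S}w_i\big(p_i(x)-p_i(y)\big)\le F\omega$$

*for all $y\in Z$ and all $S\subseteq\mathcal V$ with $|S|\le F$.*

*Proof.* Define $\tau(x)$ by (6) with $Z$ in place of $Y$, and let $\tau_0=\min_{x\in Z}\tau(x)$. We must show that $\tau_0\le F\omega$.

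First, we pass to the dual. The set $W$ is compact and convex, and the sum in (6) is linear in $w$. By the minimax theorem, for each $x$ there is a distribution $\nu_x$ on the pairs $(y,S)$ such that

$$\mathbb E_{(y,S)\sim\nu_x}\sum_{i\notin S}w_i\big(p_i(x)-p_i(y)\big)\ge\tau_0,\qquad\forall w\in W.\tag{8}$$

Then, we construct a random process, which is used only in this proof. At any moment, each agent is either *active* or *suspended by* one cell. Start from any $x_0\in Z$ with all agents active. Step $t=0,1,\dots$ has three parts.

(a) All agents suspended by the cell of $x_t$ become active.

(b) A pair $(x_{t+1},S_t)$ is drawn from $\nu_{x_t}$ with fresh randomness.

(c) The active agents in $S_t$ become suspended by the cell of $x_t$. The status of every other agent is unchanged.

No cell ever holds more than $F$ suspended agents, and after (a) the current cell holds none. Hence the indicator vector of the agents that are active after (a) belongs to $W$. This vector is determined before the draw in (b). Let $A_t$ be the set of agents that are active after (c). Applying (8) conditionally on the past gives

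$$\mathbb E\sum_{i\in A_t}\big(p_i(x_t)-p_i(x_{t+1})\big)\ge\tau_0.\tag{9}$$

Finally, we sum over $t<T$ along an arbitrary trajectory, one agent at a time. Suppose that agent $i$ is suspended at step $u$ and next released at step $v<T$. The steps omitted from its sum are $u,\dots,v-1$, and their terms telescope to $p_i(x_u)-p_i(x_v)$. The points $x_u$ and $x_v$ lie in the same cell. Omitting these steps therefore changes the sum by at most $\omega$.

Let $T_i$ be the starting step of the unfinished suspension of agent $i$, or $T_i=T$ if there is none. Let $n_i$ be the number of its completed suspensions. We obtain

$$\sum_{t<T:\ i\in A_t}\big(p_i(x_t)-p_i(x_{t+1})\big)\le p_i(x_0)-p_i(x_{T_i})+n_i\omega\le2\|p_i\|+n_i\omega.$$

At most $F$ suspensions begin at each step, so $\sum_in_i\le FT$. Together with (9), this yields

$$T\tau_0\le2\sum_i\|p_i\|+FT\omega.$$

Dividing by $T$ and letting $T\to\infty$ proves the theorem. □

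### B. Accuracy of PRA

**Theorem 3.** *Suppose that Assumptions 1 and 2 hold. In every execution of PRA,*

$$r(\hat x,H)\le158\,\zeta\,\frac FN\Big(1+\frac KF\Big)^{-1/d}.$$

*The bound holds for the weights $\lambda_i=\hat w_i/\sum_{j\in H}\hat w_j$, $i\in H$.*

*Proof.* We first show that $\tau(\hat x)\le4F\eta$. In each nonempty cell $C$, choose a minimizer $y_C$ of $g$. Keep the points $y\in C$ with $g(y)\le g(y_C)+2\eta$, and let $Z$ be the set of all kept points.

By (5), each $p_i$ has oscillation at most $4\eta$ on each $Z\cap C$. Theorem 2 gives $x\in Z$ and $w\in W$ for which the sums in (6) are at most $4F\eta$ whenever $y\in Z$. If $y\in C\setminus Z$, then (5) gives $p_i(y)>p_i(y_C)$ for every $i$. The same bound thus holds for all $y\in Y$, and $\tau(\hat x)\le\tau(x)\le4F\eta$.

By (3),

$$\sum_{j\in H}\hat w_j\ge N-MF\ge\max(N-F-K,\ N/3).$$

Hence $\lambda\in\Lambda_K(H)$. Taking $S=\mathcal V\setminus H$ in (6), we get

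$$p_\lambda(\hat x)-\min_Yp_\lambda\le\frac{12F\eta}N=156\,\epsilon_0.$$

Honest reports are unchanged by screening. Undoing the rounding therefore costs at most $\epsilon_0$. Passing from $Y$ to $X$ costs at most another $\epsilon_0$. □

### C. Complexity of PRA

**Theorem 4.** *Under Assumptions 1 and 2, each honest agent makes at most $\lceil L/\epsilon_0\rceil^d+1$ function evaluations. It broadcasts one message of $\mathcal O(|Y|\log(2+L/\epsilon_0))$ bits. It solves $|Y|$ linear programs, each with $\mathcal O(N|Y|)$ variables and constraints.*

*Proof.* Since $|f_i(y)-f_i(0)|\le L$, each $p_i(y)/\epsilon_0$ is an integer of magnitude at most $1+L/\epsilon_0$. The other counts follow from the definition of $Y$ and from (7). □

For fixed $d$, all of these quantities are polynomial in $N$ and $L/\zeta$.

## V. Limits of Resilient Optimization

We call $g_1,\dots,g_G$ a *blocking family with margin $\gamma>0$* if, for every $x\in X$, there are an index $j$ and a probability measure $\mu$ on $X$ such that

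$$g_l(x)-\mu(g_l)\ge\gamma,\qquad\forall l\ne j.\tag{10}$$

**Lemma 1.** *Suppose that a class allows every assignment of the functions $0,g_1,\dots,g_G$ to the agents, where the $g_l$ form a blocking family with margin $\gamma$. For every integer $N_0$ with $K+F<N_0\le\min(N,GF)$,*

$$R^*\ge\gamma\,\frac{N_0-K-F}{N-K-F}.$$

*Proof.* Assign members of the family to $N_0$ agents, using each index at most $F$ times. Assign $0$ to the other agents. Let $\hat x$ be the output when everyone follows the algorithm, and choose $j$ and $\mu$ for $\hat x$ as in (10).

The same execution occurs if the holders of $g_j$ are Byzantine and behave honestly. In that case, any admissible $\lambda$ puts weight at most $(N-N_0)/(N-K-F)$ on the agents assigned $0$. The remaining weight is on functions $g_l$ with $l\ne j$. The claim follows from (10) and $\min f_\lambda\le\mu(f_\lambda)$. □

### A. Optimality of PRA

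**Theorem 5.** *Under Assumptions 1 and 2, for every $d\ge1$ and $0\le K\le N-F-1$,*

$$\frac{\epsilon_0}{18}\le R^*\le158\,\epsilon_0.$$

*Proof.* The upper bound is Theorem 3. For the lower bound, put $G=\lceil2\kappa\rceil\le3\kappa$ and $\delta=G^{-1/d}$. A uniform grid of $X$ with $\lceil G^{1/d}\rceil$ points per side contains $G$ points $z_k$, $k\in\mathbb Z_G$, at mutual distances at least $2\delta$. For $l\in\mathbb Z_G$, define

$$g_l(x)=-\frac\zeta2\max_k\Big(c_{lk}\max\big(\delta-\|x-z_k\|_\infty,0\big)\Big),\qquad c_{lk}=\frac{1+\big((k-l-1)\bmod G\big)}G.$$

These functions are $\zeta/2$-Lipschitz, so every assignment in Lemma 1 satisfies Assumption 2.

A point $x$ is at distance less than $\delta$ from at most one $z_k$. Choose that $k$, or any $k$ if there is none. For $l\ne k$ we have $c_{l,k+1}=c_{lk}+1/G$, and hence

$$g_l(x)-g_l(z_{k+1})\ge\frac{\zeta\delta}{2G}.$$

Thus the $g_l$ form a blocking family. Apply Lemma 1 with $N_0=\min(N,2(K+F))$. The fraction in the lemma is at least $(K+F)/N=\kappa F/N$. Therefore

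$$R^*\ge\frac\zeta2(3\kappa)^{-1-1/d}\,\frac{\kappa F}N\ge\frac{\epsilon_0}{18}.\qquad\square$$

### B. The Barrier for a Common Proxy

The accuracy of CPCA is deduced from the uniform accuracy of its global proxy [1, Lemma 3]. With faults, that argument cannot reach the order $(F/N)^2$ given by Theorem 5 for $d=1$ and $K$ proportional to $N$. This is true for every choice of basis and aggregation rule.

**Theorem 6.** *Let $d=1$, and suppose that Assumptions 1 and 2 hold. Consider a deterministic algorithm in which the honest agents output a common function $p$. Suppose that, in every execution, $\|p-f_\lambda-c\|\le\epsilon$ for some constant $c$ and some convex combination $f_\lambda$ of honest objectives. Then*

$$\epsilon\ge\frac\zeta{512}\Big(\frac FN\Big)^{5/3}.$$

*Proof.* Put $G=\lceil N/F\rceil\le4N/(3F)$. By Bertrand's postulate, there is a prime $q$ with $G^{1/3}\le q\le4G^{1/3}$. As in the designs of [15], take the graphs $\Gamma_1,\dots,\Gamma_G\subseteq\mathbb F_q^2$ of distinct polynomials of degree at most two. Each graph has $q$ points, and any two share at most two points.

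Label the points $-1/q^2,-2/q^2,\dots,-1$ as $y_a$, $a\in\mathbb F_q^2$. Put $z_j=j/G$ for $1\le j\le G$, and $h=\zeta/(4q^2)$. Let $g_l$ be the piecewise linear interpolant of

$$g_l(y_a)=\begin{cases}h,&a\in\Gamma_l,\\0,&a\notin\Gamma_l,\end{cases}\qquad g_l(z_j)=\begin{cases}h|\Gamma_l\cap\Gamma_j|/q,&j\ne l,\\0,&j=l.\end{cases}$$

Its slopes are at most $\max(hq^2,2hG/q)\le\zeta/2$ in magnitude. Define the linear functionals

$$\phi_j(g)=\frac1q\sum_{a\in\Gamma_j}g(y_a)-g(z_j),\qquad\psi_j=\frac1G\sum_{k=1}^G\phi_k-\phi_j.$$

Then $\phi_j(g_j)=h$, and $\phi_j(g_l)=0$ for $l\ne j$. Hence $\psi_j(g_l)=h/G$ for $l\ne j$. Each $\psi_j$ vanishes on constants and has norm at most $4$, and $\sum_j\psi_j=0$.

Assign the $g_l$ to all $N$ agents, using each index at most $F$ times. Let $p$ be the output when everyone follows the algorithm. Some $j$ satisfies $\psi_j(p)\le0$. Declare the holders of $g_j$ to be Byzantine. Every honest convex combination then satisfies

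$$h/G\le\psi_j(f_\lambda+c-p)\le4\|p-f_\lambda-c\|.$$

Consequently $\epsilon\ge\zeta/(16q^2G)\ge\zeta G^{-5/3}/256$. The claim follows because $(4/3)^{5/3}<2$. □

### C. The Exact Threshold for Polynomials

From now on, $d=1$ and Assumption 2 is replaced by the stated class. As in [1], messages may contain real numbers. We begin with the guarantee provided by agreement on coefficients.

**Lemma 7.** *Suppose that Assumption 1 holds and $K\ge mF$. If each honest agent has a polynomial $p_i$ of degree at most $m$ with $\|p_i-f_i\|\le\epsilon$, then regret at most $2\epsilon$ is achievable.*

*Proof.* Each agent broadcasts the vector $c_i\in\mathbb R^m$ of its non-constant coefficients. For every $I\subseteq\mathcal V$ with $|I|=N-F$, consider the compact convex set

$$C_I=\Big\{\sum_{i\in I}\lambda_ic_i:\ \lambda\in\Lambda_K(I)\Big\}.$$

Any $m+1$ of the sets $I$ share at least $N-(m+1)F\ge N-F-K\ge1$ agents. The uniform average over these shared agents lies in all the corresponding sets $C_I$. By Helly's theorem, all the $C_I$ have a common point.

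The agents choose the lexicographically smallest common point and output the leftmost minimizer of its polynomial. Some $I$ is contained in $H$. Up to a constant, this polynomial is therefore $p_\lambda$ for some $\lambda\in\Lambda_K(H)$, and $\|p_\lambda-f_\lambda\|\le\epsilon$. □

For the converse, we need a blocking family of size $m+1$. A polynomial of degree $m$ has only about $m/2$ local minima, so a cycle through them is too short. We use the two sides of each interior minimum separately, and then add one opposing objective.

**Lemma 8.** *There is an absolute constant $C$ with the following property. For every $m\ge1$, there are $m+1$ polynomials of degree at most $m$ and norm at most $3$ that form a blocking family with margin $(2m)^{-C}$.*

*Proof.* Let $P=1-T_m$, so that $0\le P\le2$ on $[-1,1]$. Its distinct zeros are $t_k=\cos(2\pi k/m)$ for $0\le k<n$, where $n=\lfloor m/2\rfloor+1$. Indices are read modulo $n$. The multiplicity $e_k$ is $2$ at an interior zero and $1$ at an endpoint, and $\sum_ke_k=m$.

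Introduce $m$ labels $(k,\sigma)$, with $\sigma=\pm1$ at an interior zero and $\sigma=0$ at an endpoint. Put

$$\phi_{(k,\sigma)}(u)=u(t_k)-u(t_{k+1})+\sigma u'(t_k).$$

*Step 1: Construction.* For each label $l=(k_0,\sigma_0)$, let $u_l$ be the Hermite interpolant of degree at most $m-1$ with

$$u_l(t_k)=(k_0-k)\bmod n.$$

Its derivative at an interior zero $t_k$ is prescribed to be $-\sigma_0n$ if $k=k_0$, and $0$ otherwise. Substitution gives

$$\phi_j(u_l)=1,\qquad\forall j\ne l.\tag{11}$$

We check that $\|u_l\|$ is polynomially bounded in $m$. Let $Q_k=P/(x-t_k)^{e_k}$. Taylor's theorem and Markov's inequality give $\|Q_k\|\le m^4$ and $\|Q_k'\|\le m^6$. We also have $|Q_k(t_k)|\ge m^2/2$, because $|T_m'(\pm1)|=m^2$ and $|T_m''(t_k)|=m^2/(1-t_k^2)$ at interior zeros. The interpolant is $u_l=\sum_k(a_k+b_k(x-t_k))Q_k$, where

$$a_k=\frac{u_l(t_k)}{Q_k(t_k)},\qquad b_k=\frac{u_l'(t_k)-a_kQ_k'(t_k)}{Q_k(t_k)},$$

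except that $b_k=0$ at an endpoint. All prescribed data have magnitude at most $m$, so the bound follows.

Using Markov's inequality again, choose $B$ with $m^2\le B\le(2m)^{\mathcal O(1)}$ that bounds $\|P''\|$ and all of $\|u_l\|$, $\|u_l'\|$ and $\|u_l''\|$. Set $\beta=(10B)^{-6}$ and $h=\beta^2$. The family is

$$g_l=P+\beta u_l\quad\text{for the $m$ labels }l,\qquad g_*=-P.$$

Its members have norm at most $3$. We verify (10) with $\gamma=\beta h/4$, which proves the lemma.

*Step 2: Points with $P(x)\ge3\beta B$.* Omit $g_*$, and let $\mu$ be the point mass at $t_0$. For every label $l$,

$$g_l(x)-g_l(t_0)\ge3\beta B-2\beta B\ge\gamma.$$

*Step 3: Points with $P(x)<3\beta B$.* Write $x=\cos\theta$ with $\theta\in[0,\pi]$, and choose $k$ with $|\theta-2\pi k/m|\le\pi/m$. Then $P$ is monotone between $t_k$ and $x$. From $P(x)=2\sin^2\big(m(\theta-2\pi k/m)/2\big)$, we obtain $|x-t_k|\le3\sqrt{P(x)}$. Hence

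$$|x-t_k|+h\le\frac1{100B^2}.\tag{12}$$

If $t_k$ is interior, let $\sigma$ be the sign of $x-t_k$, with either sign when $x=t_k$. Otherwise let $\sigma=0$. We omit $g_j$ for $j=(k,\sigma)$.

Put $x'=x-\sigma h$. This point lies in $[-1,1]$, since interior zeros are at distance at least $2/m^2$ from the endpoints. Let $\mu_0$ give mass $1-h$ to $x'$ and mass $h$ to $t_{k+1}$. For a label $l\ne j$, the mean value theorem gives a point $\xi$ between $x$ and $x'$ such that

$$\begin{aligned}u_l(x)-\mu_0(u_l)&=h\big[(1-h)\sigma u_l'(\xi)+u_l(x)-u_l(t_{k+1})\big]\\&\ge h\big[\phi_j(u_l)-hB-0.02\big]\ge0.97h.\end{aligned}\tag{13}$$

Here we used (11) and (12).

Next we estimate $\mu_0(P)=(1-h)P(x')$. Either $x'$ lies between $x$ and $t_k$, or it is within $h$ of the double zero $t_k$. Thus $P(x')\le P(x)+Bh^2$. When $\sigma\ne0$, (12) and $P'(t_k)=0$ give $|P(x)-P(x')|\le h/(100B)$. This also holds when $\sigma=0$. Since $P(x)<3\beta B$, we conclude that

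$$P(x)-\frac h{50B}\le\mu_0(P)\le P(x)+\frac{\beta h}2\le1.$$

Let $z=\cos(\pi/m)$, so that $P(z)=2$. Mix $\mu_0$ with the point mass at $z$ to obtain a probability measure $\mu$ with

$$\mu(P)=P(x)+\beta h/2.$$

The required mixing weight is at most $\beta h/2+h/(50B)\le h/(25B)$. This changes the mean of each $u_l$ by at most $0.08h$. By (13), for every label $l\ne j$,

$$g_l(x)-\mu(g_l)\ge-\beta h/2+0.89\,\beta h\ge\gamma.$$

Finally, $g_*(x)-\mu(g_*)=\beta h/2\ge\gamma$. □

**Theorem 9.** *Suppose that Assumption 1 holds and that the objectives are arbitrary polynomials of degree at most $m\ge1$ on $[-1,1]$. If $K\ge mF$, zero regret is achievable. If $K<mF$, then $R^*=\infty$, and $R^*>0$ even for polynomials of norm at most $1$. In particular, with unrestricted weights, zero regret is achievable if and only if $N\ge(m+1)F+1$.*

*Proof.* Sufficiency is Lemma 7 with $\epsilon=0$. If $K<mF$, then $N_0=K+F+1\le\min(N,(m+1)F)$. Lemmas 1 and 8 give a positive lower bound, which scales linearly when the family is rescaled. For the last statement, set $K=N-F-1$. □

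### D. Analytic Objectives

**Theorem 10.** *Suppose that Assumption 1 holds, that the objectives belong to $\mathcal A_\rho$, and that $m=\lfloor K/F\rfloor\ge1$. With $C$ from Lemma 8,*

$$\frac FN\cdot\frac{\rho^{-m-2}}{3(2m+4)^C}\le R^*\le\frac{8\rho^{-m}}{\rho-1}.$$

*For fixed $\rho$ and unrestricted weights, $R^*=\rho^{-(1+o(1))N/F}$ as $N/F\to\infty$.*

*Proof.* For the upper bound, apply Lemma 7 to the Chebyshev interpolants of degree $m$.

For the lower bound, take the family of Lemma 8 in degree $m+2$ and divide it by $3\rho^{m+2}$. By Bernstein's inequality, its $m+3$ members then belong to $\mathcal A_\rho$. Apply Lemma 1 with $N_0=\min(N,K+2F)\le(m+3)F$. The fraction in that lemma is at least $F/N$.

With unrestricted weights, $m=N/F+\mathcal O(1)$, which gives the last claim. □

**Remark 1.** *The requirement that the guarantee hold in every execution matters. With unrestricted weights, the minimizer reported by a randomly chosen agent has zero regret with probability at least $1-F/N$, provided that the choice is independent of the faulty set. Our lower bounds do not address algorithms that may fail with such a probability.*

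## VI. Conclusion

We have determined, up to absolute constants, the worst-case regret of deterministic Byzantine-resilient global optimization for Lipschitz objectives on a cube. Allowing $K$ honest agents to be discounted reduces the regret by a factor of order $(1+K/F)^{1/d}$, and PRA attains this with one broadcast per agent and linear programming. In one dimension with unrestricted weights, agreement on a Chebyshev proxy gives the exact threshold for polynomials and the optimal exponential rate for analytic objectives. For Lipschitz objectives in that setting, the minimizer can be certified more accurately than any common proxy. The optimal rate for objectives with a finite number of higher derivatives remains open.

## References

[1] Z. He, J. He, C. Chen, and X. Guan, "CPCA: A Chebyshev proxy and consensus based algorithm for general distributed optimization," in *Proc. American Control Conference*, 2020.

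[2] L. Su and N. H. Vaidya, "Byzantine multi-agent optimization: Part I," arXiv:1506.04681, 2015.

[3] N. Gupta and N. H. Vaidya, "Resilience in collaborative optimization: Redundant and independent cost functions," arXiv:2003.09675, 2020.

[4] S. Liu, N. Gupta, and N. H. Vaidya, "Approximate Byzantine fault-tolerance in distributed optimization," arXiv:2101.09337, 2021.

[5] K. Kuwaranancharoen, L. Xin, and S. Sundaram, "Scalable distributed optimization of multi-dimensional functions despite Byzantine adversaries," arXiv:2403.06502, 2024.

[6] S. P. Karimireddy, L. He, and M. Jaggi, "Byzantine-robust learning on heterogeneous datasets via bucketing," in *Proc. ICLR*, 2022.

[7] N. H. Vaidya and V. K. Garg, "Byzantine vector consensus in complete graphs," in *Proc. ACM PODC*, 2013.

[8] H. Mendes and M. Herlihy, "Multidimensional approximate agreement in Byzantine asynchronous systems," in *Proc. ACM STOC*, 2013.

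[9] K. Nakamura, "The vetoers in a simple game with ordinal preferences," *International Journal of Game Theory*, vol. 8, 1979.

[10] J. Greenberg, "Consistent majority rules over compact sets of alternatives," *Econometrica*, vol. 47, 1979.

[11] S. Hart and D. Schmeidler, "Existence of correlated equilibria," *Mathematics of Operations Research*, vol. 14, 1989.

[12] M. Pease, R. Shostak, and L. Lamport, "Reaching agreement in the presence of faults," *Journal of the ACM*, vol. 27, 1980.

[13] D. Dolev, "The Byzantine generals strike again," *Journal of Algorithms*, vol. 3, 1982.

[14] L. N. Trefethen, *Approximation Theory and Approximation Practice*. SIAM, 2013.

[15] N. Nisan and A. Wigderson, "Hardness vs randomness," *Journal of Computer and System Sciences*, vol. 49, 1994.
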